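# A Short Proof of the Asymptotic Optimality of Linear Covariance Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf proved that their shrinkage estimator has asymptotically the smallest Frobenius risk among all linear combinations of the identity and the sample covariance matrix, even those whose coefficients depend on the true covariance matrix. This paper gives a short, self-contained proof. It uses one projection identity and the variance of one sum of uncorrelated terms, and it needs no consistency result for the shrinkage parameters. The observations are iid with mean zero. Two of the three original assumptions are kept: the ratio of the dimension $p$ to the sample size $n$ is bounded, and so is the average eighth moment of the population principal components. The third assumption is shown to follow from these two. With one additional truncation, the theorem extends to $p=o(n^2)$ and a bounded average fourth moment of the principal components.

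**Keywords:** Covariance matrix; Linear shrinkage; Oracle inequality; Orthogonal projection; U-statistic.

## 1 Introduction

When variables are about as numerous as observations, a standard way to improve the sample covariance matrix is to shrink it towards a multiple of the identity, with the weight proposed by Ledoit and Wolf (2000, 2004). The justification is their main result, Theorem 3.4. (Their results are numbered here as in the working paper of 2000.) Under conditions on the dimension and the moments, recalled in Section 3.1, it says that no linear combination of the identity and the sample covariance matrix does better in the limit. It also says that any combination doing equally well is asymptotically the same estimator.

The original proof compares both the estimator and the best linear combination with population quantities. It estimates four scalar parameters consistently, and then uses a separate lemma to handle ratios whose denominators may tend to zero. The longest step bounds the variance of the squared norm of the sample covariance matrix. It classifies quadruples of observations and then quadruples of variables, and one of the resulting cases is covered by a special assumption.

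Later work has mainly changed the setting. Bartz and Müller (2013) allow more general covariance structures. Bartz, Höhne and Müller (2014) treat several targets, with the same classification of quadruples, and Oriol and Miot (2025) treat an unknown mean. Bodnar, Gupta and Parolya (2014) use random matrix theory to prove almost sure optimality of a different estimator, for linear transforms of iid variables with $4+\varepsilon$ moments. Utpala and Sriperumbudur (2022) use U-statistics to compare a shrinkage estimator in Hilbert space with the best nonrandom weight, for a fixed distribution and target. I know of no earlier proof of the full theorem that avoids the original route, and the special assumption is still imposed in applications (see e.g. Giancaterini et al., 2026).

The proof given here works with the realized sample. Write the sample covariance matrix in the eigenbasis of the true one, and keep only its diagonal. This diagonal is close to the true covariance matrix. Its projection onto the span of the identity and the sample covariance matrix is *exactly* a convex combination of the two. Moreover, the weight has the same denominator as the Ledoit–Wolf weight. Only the numerators need to be compared, and they differ by a sum of uncorrelated terms and two negligible remainders.

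Several ingredients are borrowed. The inner product, the passage to the eigenbasis, the description of the best combination as a projection and the final use of the Pythagorean theorem all come from Ledoit and Wolf. They also observe that diagonal errors are negligible. The idea that a risk estimate can track the realized loss appears in Li (1985). The variance formula for the uncorrelated sum is a special case of Hoeffding (1948), and such sums are familiar in high-dimensional testing (Bai and Saranadasa, 1996; Chen and Qin, 2010). What is added here is the projection of the diagonal, together with the moment bounds that remove the special assumption. No result from these papers is assumed.

Section 2 proves an inequality that holds for every sample. Section 3 takes expectations, deduces the optimality theorem, and gives some complements. Section 4 concludes. The whole proof of the optimality theorem consists of Sections 2.1 and 2.2 and Appendices A.1 and A.2.

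## 2 Analysis for a Fixed Sample

Let $x_1,\dots,x_n$ be iid vectors in $\mathbb R^p$ with mean zero, covariance matrix $\Sigma$ and finite fourth moments. For $p\times p$ matrices, put $A\circ B=\operatorname{tr}(AB^t)/p$ and $\|A\|^2=A\circ A$, so that $\|I\|=1$.

### 2.1 The Estimator and the Oracle

Define
$$
S=\frac1n\sum_{k=1}^n x_kx_k^t,\qquad m=S\circ I,\qquad d^2=\|S-mI\|^2,
$$
$$
\bar b^2=\frac1{n^2}\sum_{k=1}^n\|x_kx_k^t-S\|^2,\qquad b^2=\min(\bar b^2,d^2).
$$
Write $S(\rho)=\rho\,mI+(1-\rho)S$. The Ledoit–Wolf estimator is
$$
S^*=S(b^2/d^2).\tag{1}
$$
We set $0/0=0$. This choice does not affect $S^*$, since every $S(\rho)$ equals $S$ when $d=0$.

Let $P$ be the orthogonal projection onto the span of $I$ and $S$. The linear combination with the smallest loss is $\Sigma^{**}=P\Sigma$, which we call the oracle. Every $\widehat\Sigma$ in the span satisfies
$$
\|\widehat\Sigma-\Sigma\|^2=\|\widehat\Sigma-\Sigma^{**}\|^2+\|\Sigma^{**}-\Sigma\|^2.\tag{2}
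$$
The task is therefore to bound $\|S^*-\Sigma^{**}\|$.

Let $\Gamma$ be an orthogonal matrix of eigenvectors of $\Sigma$. The coordinates $y_{1k},\dots,y_{pk}$ of $y_k=\Gamma^tx_k$ are the population principal components. Replacing $x_k$ by $y_k$ conjugates all the matrices above by $\Gamma$ and preserves their inner products. So from now on we take $x_k=y_k$ and $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$.

### 2.2 Projecting the Diagonal

Let $D$ be the diagonal part of $S$, and put
$$
c=\|S-D\|,\qquad \eta=\|D-\Sigma\|.
$$
The matrix $S-D$ is orthogonal to every diagonal matrix. Hence
$$
d^2=c^2+\|D-mI\|^2,\qquad \|S-\Sigma\|^2=c^2+\eta^2.\tag{3}
$$
In particular, $c^2\le d^2$.

**Lemma 2.1** *For every $\rho\in[0,1]$, we have $\|S(\rho)-\Sigma^{**}\|\le\eta+|\rho d^2-c^2|^{1/2}$.*

**Proof of Lemma 2.1** Since $\|PD-P\Sigma\|\le\eta$, it suffices to bound $\|S(\rho)-PD\|$. If $d=0$, then $S(\rho)=mI=D=PD$. Otherwise $I$ and $S-mI$ form an orthogonal basis of the span. Their inner products with $S-D$ are $0$ and $c^2$, so
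$$
PD=S-P(S-D)=S-\frac{c^2}{d^2}(S-mI)=S(c^2/d^2).\tag{4}
$$
Both $\rho$ and $c^2/d^2$ lie in $[0,1]$. Therefore
$$
\|S(\rho)-PD\|^2=(\rho-c^2/d^2)^2d^2\le|\rho d^2-c^2|.\qquad\square
$$

For $S^*$ we have $\rho d^2=b^2$, so it remains to compare $b^2$ with $c^2$. Define
$$
W_k=y_ky_k^t-\Sigma,\qquad V=\frac1{n^2}\sum_k\|W_k\|^2,\qquad U=\frac1{n^2}\sum_{k\ne l}W_k\circ W_l.
$$

**Theorem 2.1** *For every sample,*
$$
\|S^*-\Sigma^{**}\|^2\le4\eta^2+\frac2n\|S-\Sigma\|^2+2|U|.\tag{5}
$$

**Proof of Theorem 2.1** The average of the $W_k$ is $S-\Sigma$, and $n^2\bar b^2$ is the sum of their squared distances from this average. Expanding the squares gives
$$
\|S-\Sigma\|^2=V+U,\qquad \bar b^2=V-\frac1n\|S-\Sigma\|^2.\tag{6}
$$
Subtract these equations and use (3):
$$
c^2-\bar b^2=U+\frac1n\|S-\Sigma\|^2-\eta^2.\tag{7}
$$
Because $c^2\le d^2$, we have $|b^2-c^2|\le|\bar b^2-c^2|$. Lemma 2.1 thus gives $\|S^*-\Sigma^{**}\|^2\le2\eta^2+2|\bar b^2-c^2|$, and (5) follows from (7). □

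### 2.3 Interpretation

Two features of this calculation account for the brevity of the proof.

The first is geometric. The weight that the oracle puts on $S$ can fall outside $[0,1]$, and it is hard to control when $d$ is small. Replacing $\Sigma$ by $D$ costs only $\eta$ and puts the weight in $[0,1]$. The denominator then drops out of the bound. This removes the need for the lemma on small denominators, Lemma A.1 of Ledoit and Wolf.

The second is the cancellation of $V$ in (7). Although $\bar b^2$ was designed to estimate the expected loss of $S$, it shares the random term $V$ with the realized loss. We therefore never have to show that $b^2$ or $d^2$ is close to a nonrandom number, which is the work done in their Lemmas 3.3 and 3.4. Section 3.4 gives an example in which the conclusions of those two lemmas fail and optimality still holds.

## 3 Analysis in Large Dimensions

### 3.1 Assumptions

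The dimension $p$ and the distribution of the observations may now depend on $n$. This dependence is left out of the notation, and all limits are taken as $n\to\infty$. The constants $K_1$ and $K_2$ do not depend on $n$.

**Assumption 1** $p/n\le K_1$.

**Assumption 2** $p^{-1}\sum_{i=1}^p\mathrm E[y_{i1}^8]\le K_2$.

These are the first two assumptions of Ledoit and Wolf. Their third is
$$
\frac{p^2}{n^2}\cdot\frac1{|Q|}\sum_{(i,j,k,l)\in Q}\big(\operatorname{Cov}[y_{i1}y_{j1},\,y_{k1}y_{l1}]\big)^2\to0,\tag{8}
$$
where $Q$ is the set of quadruples of distinct indices in $\{1,\dots,p\}$, and an empty average is read as zero. We do not assume (8).

### 3.2 Optimality of the Estimator $S^*$

The following lemma bounds the three terms in (5). The results of this section are proved in Appendix A.

**Lemma 3.1** *Let $\kappa=p^{-1}\sum_{i=1}^p\mathrm E[y_{i1}^4]$.*

*(i) We have $\|\Sigma\|^2\le\kappa$, $\;\mathrm E[\eta^2]\le\kappa/n$ and $\mathrm E[\|S-\Sigma\|^2]\le\kappa p/n$.*

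*(ii) Under Assumption 2, we have $\kappa\le\sqrt{K_2}$ and $\mathrm E[U^2]\le2K_2\,p^{3/2}/n^2$.*

This gives the main result. Part (ii) below is Theorem 3.4 of Ledoit and Wolf. Part (i) is their Theorem 3.3, with an explicit bound added.

**Theorem 3.1** *Suppose that Assumptions 1 and 2 hold.*

*(i) The excess risk of $S^*$ over the oracle $\Sigma^{**}$ equals*
$$
\mathrm E[\|S^*-\Sigma^{**}\|^2]\le\sqrt{K_2}\left(\frac4n+\frac{2p}{n^2}+\frac{3p^{3/4}}n\right)\to0.\tag{9}
$$

*(ii) Let $\widehat\Sigma$ be any sequence of linear combinations of $I$ and $S$. The coefficients may be random and may depend on $\Sigma$. Put*
$$
\Delta_n=\mathrm E[\|\widehat\Sigma-\Sigma\|^2]-\mathrm E[\|S^*-\Sigma\|^2].
$$
*Then $\liminf\Delta_n\ge0$. Moreover, $\Delta_n\to0$ if and only if $\mathrm E[\|\widehat\Sigma-S^*\|^2]\to0$.*

The rest of this section contains complements, none of which is needed for Theorem 3.1.

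### 3.3 Further Results under the Same Assumptions

Ledoit and Wolf also compare $S^*$ with the best combination having nonrandom coefficients. Put $\mu=\Sigma\circ I$, $\alpha^2=\|\Sigma-\mu I\|^2$, $\beta^2=\mathrm E[\|S-\Sigma\|^2]$ and $\delta^2=\alpha^2+\beta^2$. That combination is
$$
\Sigma^*=\frac{\beta^2}{\delta^2}\,\mu I+\Big(1-\frac{\beta^2}{\delta^2}\Big)S.
$$
A second application of Lemma 2.1 recovers their Theorem 3.2.

**Theorem 3.2** *Under Assumptions 1 and 2, $\mathrm E[\|S^*-\Sigma^*\|^2]\to0$, and the difference between the risks of $S^*$ and $\Sigma^*$ tends to zero.*

The estimate behind Lemma 3.1(ii) also explains why the third assumption could be left out.

**Theorem 3.3** *Assumptions 1 and 2 imply (8).*

### 3.4 Optimality under Fourth Moments

Moments above the fourth were used only to bound $U$. A truncation removes the need for them and allows a larger dimension.

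**Theorem 3.4** *Drop Assumptions 1 and 2. If $\kappa<\infty$ and $p\le n^2$, then*
$$
\mathrm E[\|S^*-\Sigma^{**}\|^2]\le17\,\kappa\,(p/n^2)^{1/3}.
$$
*Consequently, the conclusions of Theorem 3.1(ii) hold whenever $\kappa$ is bounded and $p/n^2\to0$.*

The order four cannot be lowered. Indeed, $S^*\circ I=m\ge y_{i1}^2/(np)$ for every $i$. If some coordinate has an infinite fourth moment, then $S^*$ has infinite risk, while the zero matrix has risk $\|\Sigma\|^2$.

Under these weaker conditions the shrinkage parameters need not be estimated consistently. Take $p=n$ and $y_1=\xi z$, where $z$ is a vector of independent symmetric signs. Let $\xi$ be independent of $z$, equal to $n^{1/4}$ with probability $1/n$ and to zero otherwise. Then $\kappa=1$, $\Sigma=n^{-1/2}I$ and $\beta^2=\delta^2=1-n^{-2}$. With probability $(1-1/n)^n\to1/e$, all observations vanish and $b^2=d^2=0$. So neither $b^2-\beta^2$ nor $d^2-\delta^2$ tends to zero in probability, yet Theorem 3.4 applies.

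## 4 Conclusions

The optimality theorem of Ledoit and Wolf follows from the projection identity (4), the cancellation in (7) and elementary moment bounds. For iid observations with mean zero, their first two assumptions suffice and imply the third. The same argument, with a truncation, covers $p=o(n^2)$ when the principal components have a bounded average fourth moment.

No claim is made that the rates obtained here, or the range $p=o(n^2)$, are the best possible. The bound on the condition number of $S^*$ in Theorem 3.5 of Ledoit and Wolf is a separate result, with additional hypotheses, and has not been treated.

# Appendix

## A Proofs of the Results in Section 3

Put
$$
R_k=\frac{y_k^ty_k}{p},\qquad T=\frac{y_1^ty_2}{p}.
$$
Then $\|y_ky_k^t\|^2=pR_k^2$ and $(y_1y_1^t)\circ(y_2y_2^t)=pT^2$. The Cauchy–Schwarz inequality gives $T^2\le R_1R_2$. (If $n=1$, let $y_2$ be an independent copy of $y_1$.)

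### A.1 Proof of Lemma 3.1

(i) Jensen's inequality gives $\|\Sigma\|^2=p^{-1}\sum_i(\mathrm E[y_{i1}^2])^2\le\kappa$ and $\mathrm E[R_1^2]\le\kappa$. Both $D-\Sigma$ and $S-\Sigma$ are averages of $n$ centered iid matrices. Hence
$$
\mathrm E[\eta^2]=\frac1{np}\sum_i\operatorname{Var}[y_{i1}^2]\le\frac\kappa n,\qquad
\mathrm E[\|S-\Sigma\|^2]=\frac{p\,\mathrm E[R_1^2]-\|\Sigma\|^2}n\le\frac{\kappa p}n.
$$

(ii) The terms $W_k\circ W_l$ with $k<l$ are centered and uncorrelated. Indeed, in the product of two different terms some $W_k$ occurs exactly once, and it is centered and independent of the others. Also, $W_1\circ W_2$ is obtained from $pT^2$ by centering in $y_1$ with $y_2$ fixed, and then in $y_2$ with $y_1$ fixed. Neither step increases the second moment. Therefore
$$
\mathrm E[U^2]=\frac4{n^4}\binom n2\mathrm E[(W_1\circ W_2)^2]\le\frac2{n^2}\,\mathrm E[(pT^2)^2].\tag{10}
$$
By Jensen's inequality, $\kappa\le K_2^{1/2}$ and $\mathrm E[R_1^4]\le K_2$. Since $y_1$ and $y_2$ are independent,
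$$
\mathrm E[T^2]=\frac{\|\Sigma\|^2}p\le\frac{K_2^{1/2}}p,\qquad
\mathrm E[T^6]\le(\mathrm E[R_1^3])^2\le K_2^{3/2}.
$$
The Cauchy–Schwarz inequality now gives
$$
\mathrm E[T^4]\le\sqrt{\mathrm E[T^2]\,\mathrm E[T^6]}\le K_2/\sqrt p.\tag{11}
$$
Inserting (11) in (10) proves the claim. □

### A.2 Proof of Theorem 3.1

For the bound (9), take expectations in (5), and use Lemma 3.1 with $\mathrm E[|U|]\le(\mathrm E[U^2])^{1/2}$. The bound tends to zero by Assumption 1.

The last term of (2) is at most $\|\Sigma\|^2$, so its expectation is finite. Applying (2) to $S^*$ shows that the left side of (9) is the excess risk. Applying (2) to $\widehat\Sigma$ as well gives
$$
\Delta_n=\mathrm E[\|\widehat\Sigma-\Sigma^{**}\|^2]-\mathrm E[\|S^*-\Sigma^{**}\|^2],
$$
where the value $+\infty$ is allowed. The first term is nonnegative and the second tends to zero. Thus $\liminf\Delta_n\ge0$, and $\Delta_n\to0$ if and only if $\mathrm E[\|\widehat\Sigma-\Sigma^{**}\|^2]\to0$. By (9) and the triangle inequality for the norm $(\mathrm E[\|\cdot\|^2])^{1/2}$, this is equivalent to $\mathrm E[\|\widehat\Sigma-S^*\|^2]\to0$. □

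### A.3 Proof of Theorem 3.2

Rescale the data so that $K_2=1$. Then $\alpha\le\|\Sigma\|\le1$. Let $\rho=\beta^2/\delta^2$. We have
$$
\|\Sigma^*-S(\rho)\|\le|m-\mu|=|(D-\Sigma)\circ I|\le\eta,
$$
so Lemma 2.1 gives
$$
\|\Sigma^*-\Sigma^{**}\|\le2\eta+|\rho d^2-c^2|^{1/2}.\tag{12}
$$
Note that $\rho\alpha^2=(1-\rho)\beta^2$ and $\beta^2=\mathrm E[V]$. By (3) and (6),
$$
\rho d^2-c^2=\rho\big(\|D-mI\|^2-\alpha^2\big)-(1-\rho)\big(V-\mathrm E[V]+U-\eta^2\big).
$$
The matrix $(D-mI)-(\Sigma-\mu I)$ is the component of $D-\Sigma$ orthogonal to $I$, so its norm is at most $\eta$. The first bracket is therefore at most $\eta(2+\eta)$ in absolute value. For the second bracket, $\|W_1\|\le\sqrt p\,R_1+1$ and $\mathrm E[R_1^4]\le1$ give
$$
\operatorname{Var}[V]\le\frac{\mathrm E[\|W_1\|^4]}{n^3}\le\frac{16p^2}{n^3}\to0.
$$
Together with Lemma 3.1, these bounds show that $\mathrm E[|\rho d^2-c^2|]\to0$. Equations (12) and (9) then yield $\mathrm E[\|S^*-\Sigma^*\|^2]\to0$. The statement about risks follows from Theorem 3.1(ii). □

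### A.4 Proof of Theorem 3.3

We may assume $p\ge4$, in which case $|Q|=p(p-1)(p-2)(p-3)\ge3p^4/32$. For distinct indices, the covariance in (8) equals $\mathrm E[y_{i1}y_{j1}y_{k1}y_{l1}]$. Summing the squares of these moments over *all* quadruples and using (11), we get
$$
\sum_{i,j,k,l}\big(\mathrm E[y_{i1}y_{j1}y_{k1}y_{l1}]\big)^2=\mathrm E[(y_1^ty_2)^4]\le K_2\,p^{7/2}.
$$
The expression in (8) is thus at most $11K_2\,p^{3/2}/n^2$, which tends to zero. □

### A.5 Proof of Theorem 3.4

The case $\kappa=0$ is trivial. Both sides of the claimed inequality are homogeneous of degree four in the data, so we may take $\kappa=1$.

Let $h(u,v)=(u^tv)^2/p$. Inside expectations, a kernel written without arguments is evaluated at $(y_1,y_2)$, so that $h=pT^2$. Put $M=p^{-1}\sum_iy_{i1}^4$, which has mean one. The Cauchy–Schwarz inequality gives
$$
R_1\le\sqrt M,\qquad \mathrm E[h\mid y_1]=\frac1p\sum_i\lambda_iy_{i1}^2\le\|\Sigma\|\sqrt M\le\sqrt M.
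$$
Since $|T|\le(R_1+R_2)/2$, symmetry yields
$$
\mathrm E[h^{3/2}]=\sqrt p\;\mathrm E[h|T|]\le\sqrt p\;\mathrm E[hR_1]\le\sqrt p.\tag{13}
$$

For a symmetric integrable kernel $f$, define
$$
\tilde f(u,v)=f(u,v)-\mathrm E[f(u,y_2)]-\mathrm E[f(y_1,v)]+\mathrm E[f],\qquad
U_f=\frac1{n^2}\sum_{k\ne l}\tilde f(y_k,y_l).
$$
Then $U_f$ is linear in $f$, and $U_h=U$. The triangle inequality gives $\mathrm E[|U_f|]\le4\,\mathrm E[|f|]$. The kernel $\tilde f$ is $f$ centered in each argument in turn, so the argument for (10) gives $\mathrm E[U_f^2]\le2\,\mathrm E[f^2]/n^2$.

For $L>0$, split $h$ into $f=h\mathbf 1_{\{h\le L\}}$ and $g=h\mathbf 1_{\{h>L\}}$. By (13), $\mathrm E[f^2]\le\sqrt{pL}$ and $\mathrm E[g]\le\sqrt{p/L}$. Put $r=(p/n^2)^{1/3}$ and choose $L=p/r^2$. Then
$$
\mathrm E[|U|]\le\frac{\sqrt2\,(pL)^{1/4}}n+4\sqrt{p/L}=(\sqrt2+4)\,r.
$$
Finally, $1/n\le r\le1$, so Theorem 2.1 and Lemma 3.1(i) give
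$$
\mathrm E[\|S^*-\Sigma^{**}\|^2]\le\frac4n+2r^3+2(\sqrt2+4)\,r\le17r.
$$
This proves the first statement. The proof of Theorem 3.1(ii) needs only that $\mathrm E[\|S^*-\Sigma^{**}\|^2]\to0$, so the second statement follows. □
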